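\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Load}{\mathsf{load}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\Up}{\mathsf{up}}
\newcommand{\Down}{\mathsf{down}}
\newcommand{\one}{\mathbf{1}}

\title{Approximating Discontinuous Utilities of Discounted-Sum Payoffs\\ under Full and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targets and safety margins make the utility of a payoff discontinuous. We determine when the optimal expected utility of a discounted sum can nevertheless be approximated by an algorithm. We fix a rational discount factor $d>1$ and a computable piecewise-Lipschitz utility with finitely many rational breakpoints, and take as input a finite model with rational data. For integer $d$, categorizer automata handle all such utilities in Markov decision processes (MDPs). Our main technical result is that no method does so for any other $d$: it is undecidable whether the optimal probability of a payoff of exactly zero is $0$ or $1$, even if it is promised to be one of the two. We then give a complete classification. In MDPs with non-integer $d$, approximation is possible exactly when the utility never exceeds both of its one-sided limits. In partially observable MDPs with hidden rewards, the exact condition is upper semicontinuity for integer $d$ and continuity for non-integer $d$. We also classify the case of visible rewards, and show that for integer $d$ every computable \emph{irrational} threshold is approximable even with hidden rewards. The positive results concern computability, not running time.
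\end{abstract}

\section{Introduction}

In planning and in quantitative verification, an infinite sequence of rewards $r_0r_1\ldots$ is commonly summarized by its discounted sum $\DS_d(r_0r_1\ldots)=\sum_{i\ge0}d^{-i}r_i$, where $d>1$~\citep{Puterman94}. An agent who cares about risk maximizes the expectation of $u(\DS_d)$ for a utility function $u$. If $u$ is continuous, a long finite horizon gives a good approximation. If $u$ has a jump, arbitrarily late rewards can change the utility by a fixed amount.

\citet{Categorizer} overcome this difficulty with the \emph{categorizer automaton}, which reads the rewards and determines the bin of the real line in which their discounted sum falls. They obtain an approximation algorithm for all piecewise-Lipschitz utilities with rational breakpoints in Markov decision processes (MDPs). The discount factor must be an integer, which excludes every conventional factor $\gamma=1/d$ above $1/2$. Their paper ends with the problem of recovering its guarantees when $d$ is not an integer.

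In this paper, we show that these guarantees cannot be recovered in general, and we identify exactly the utilities for which approximation remains possible.

Our main technical result concerns the three-bin utility that is $1$ at the payoff $0$ and $0$ elsewhere. For every non-integer rational $d$, no algorithm can tell MDPs of optimal value $1$ from MDPs of optimal value $0$ (Theorem~\ref{thm:gap}). Thus no additive error below $1/2$ is achievable, whatever the running time.

\paragraph{Applications}
We use this result to classify utilities in three models: MDPs, partially observable MDPs (POMDPs) in which the agent sees its rewards, and POMDPs in which rewards may be hidden. Write
\[
\bar u(t)=\max\{u(t^-),u(t^+)\}
\]
for the larger one-sided limit of $u$ at $t$. For a computable piecewise-Lipschitz utility with rational breakpoints, and models with rational data, the optimal value can be approximated if and only if the condition in Table~\ref{tab:main} holds at every breakpoint (Theorem~\ref{thm:class}). When it holds, a near-optimal finite-memory policy can also be computed.

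\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & integer $d$ & non-integer rational $d$\\
\midrule
MDPs & no condition & $u(t)\le\bar u(t)$\\
POMDPs, visible rewards & $u(t)\ge\bar u(t)$ & $u(t)=\bar u(t)$\\
POMDPs, hidden rewards & $u(t)\ge\bar u(t)$ & $u(t^-)=u(t)=u(t^+)$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for approximability. The top left entry is due to \citet{Categorizer}.}
\label{tab:main}
\end{table}

For example, let $t$ be rational. The optimal probability of $\DS_d=t$ is approximable exactly in the left column, and that of $\DS_d>t$ exactly in the top row. The optimal probability of $\DS_d\ge t$ is approximable everywhere except at the bottom right, where one hidden bit already makes approximation impossible. Rationality of $t$ matters here. At a computable irrational threshold, both $\DS_d>t$ and $\DS_d\ge t$ are approximable in the five entries other than the bottom right (Theorem~\ref{thm:irr}).

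\paragraph{Related Work}
Optimality equations for threshold objectives go back to \citet{White93} and \citet{WuLin99}. The algorithms of \citet{Solvency} and \citet{Percentile} allow any rational discount factor but relax the threshold. Comparator automata~\citep{Comparator} and categorizer automata keep the threshold exact but need an integer factor.

For non-integer factors, the known obstacle is the \emph{target discounted-sum problem}, which asks whether some reward sequence has a given sum and whose decidability is open~\citep{TDS}. It reduces to multi-dimensional percentile queries~\citep{Percentile} and to worst-case guarantees in POMDPs~\citep{Guarantees}. We borrow from this line of work the device of using two opposite reward functions. Closest to Theorem~\ref{thm:gap}, \citet{StochTDS} compute the probability of an exact payoff in Markov chains and its maximum over finite-memory policies in MDPs. They leave the supremum over all policies open. We show that it cannot be approximated, without settling the target discounted-sum problem. Our construction also applies to the exact-value games left open by \citet{Interval}, but undecidability of such games would not by itself rule out approximation.

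For POMDPs we rely on two published theorems: the inapproximability of probabilistic automata~\citep{CondonLipton,Madani}, and the near-optimality of finite memory for long-run averages~\citep{CSZ}.

\section{Inapproximability of an Exact Payoff}
\label{sec:gap}

This section proves Theorem~\ref{thm:gap}. We start from an undecidable problem about linear inequalities (Lemma~\ref{lem:template}), encode its solutions in one real number (Lemma~\ref{lem:reader}), and build an MDP in which chance searches for such a number.

\subsection{Preliminaries}

\paragraph{MDPs}
An MDP $\M$ has finitely many states and actions, an initial state, rational transition probabilities, and rational rewards $r(s,a)$. Every state has at least one enabled action. A policy $\theta$ maps histories to distributions over enabled actions and induces a measure $\Pr^\theta_\M$ on plays. The payoff $\DS_d$ of a play is the discounted sum of its rewards. We let $\mu>0$ bound the absolute values of the rewards and put $D=\mu d/(d-1)$, so that $|\DS_d|\le D$.

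\paragraph{Gap Values}
The \emph{gap} of a number $t$ starts at $t$, and a reward $r$ changes it from $x$ to $d(x-r)$. It is \emph{active} while it lies in $[-D,D]$. We use three standard facts, valid for every $d>1$~\citep{BokerH14,Categorizer}. The whole payoff compares with $t$ as the discounted sum of the remaining rewards compares with the current gap. A gap that is not active never becomes active again. Finally, $\DS_d=t$ iff the gap is always active, iff the gap is bounded.

\paragraph{Probabilistic Automata}
A probabilistic automaton has an initial state, a set of accepting states, and a rational stochastic matrix for each input letter.

\begin{proposition}[\citealp{CondonLipton,Madani}]
\label{prop:pfa}
No algorithm distinguishes probabilistic automata that accept some finite word with probability greater than $2/3$ from those that accept every finite word with probability at most $1/3$.
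\end{proposition}

\subsection{Statement and Overview}

\begin{theorem}[Exact payoff]
\label{thm:gap}
Fix a non-integer rational $d>1$. No algorithm, given an MDP $\M$ with integer rewards, distinguishes the following two cases:
\begin{enumerate}
\item[(i)] under some policy, every play has $\DS_d=0$;
\item[(ii)] $\Pr^\theta_\M[\DS_d=0]=0$ for every policy $\theta$.
\end{enumerate}
\end{theorem}

\paragraph{High-Level Idea}
The agent must keep the gap of $0$ bounded. Play proceeds in rounds. In each round chance moves the gap to a random value, which we regard as a claimed solution of a system of inequalities. The agent survives by finding a flaw in the claim. If there is no solution, the agent survives every round. If there is one, then each round produces it and defeats the agent with probability bounded away from zero.

The difficulty is that the agent sees everything, so a single real number must fix the values of unboundedly many variables before the agent chooses what to dispute. We store each variable in a block of digits that can be read in two ways, \emph{coarsely} or \emph{finely}. The two readings leave slightly different remainders, and the difference is the value of the variable. Because $d$ is not an integer, this difference can be made close to any prescribed number, however small. Reading a set of blocks finely adds up their variables. A third, \emph{mixed} reading exposes any number on which the other two fall out of step.

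\subsection{The Construction}

We use two lemmas whose proofs are in the supplementary material. For a word $\ell\in\Lambda^T$ and a set $U\subseteq\{1,\dots,T\}$, let $(\ell,U)$ be the word over $\Lambda\times\{0,1\}$ obtained by marking the positions in $U$.

\begin{definition}[Template]
A \emph{template} consists of an alphabet $\Lambda=\{1,\dots,|\Lambda|\}$ and regular languages $R_+,R_-$ over $\Lambda\times\{0,1\}$. A \emph{solution} is a word $\ell\in\Lambda^T$, of any length $T$, together with reals $Z,\delta_1,\dots,\delta_T$, such that $Z+\sum_{i\in U}\delta_i$ is positive whenever $(\ell,U)\in R_+$ and negative whenever $(\ell,U)\in R_-$.
\end{definition}

\begin{lemma}
\label{lem:template}
It is undecidable whether a template has a solution.
\end{lemma}

The second lemma is a special case of known results on non-integer bases~\citep{Drobot,ErdosKomornik,Feng}. It is the only place in this section where non-integrality is used.

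\begin{lemma}
\label{lem:dense}
Let $\beta>1$ be a non-integer rational. The set $P_\beta$ of finite sums $\sum_{i\ge0}n_i\beta^i$ with $n_i\in\Z$ and $|n_i|\le\beta$ is dense in $\R$.
\end{lemma}

\paragraph{Parameters}
Fix a template. Choose $\beta=d^m$ with $m\ge2$, and a positive integer $h\equiv1\pmod3$, such that
\begin{equation}
\label{eq:par}
h^2\ge100\beta\qquad\text{and}\qquad\beta\ge100h|\Lambda|.
\end{equation}
For large $m$ one can take $h$ close to $\beta^{2/3}$. Note that $\beta$ is not an integer and that \eqref{eq:par} implies $h\ge10^4$. Put $\kappa=h/(h+10)$, so that $(1-\kappa)h=10\kappa$.

\paragraph{The Reader}
The reader is a procedure that holds a gap $x\in[-4,4]$ and extracts integer \emph{digits} from it. A step has one of three modes. It reads the integer $n$ that satisfies the condition below, which is unique if it exists.
\begin{center}
\begin{tabular}{lll}
\toprule
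mode & new gap $x'$ & condition\\
\midrule
coarse & $\beta x-hn$ & $|x'|<4$\\
fine & $\beta x-n$ & $|x'|<1/4$\\
mixed & $\beta x-\kappa n$ & $|x'|<\kappa/4$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{run} alternates labels and blocks, beginning with a label.
\begin{itemize}
\item A \emph{label} is read by one coarse step and must lie in $\Lambda\cup\{0\}$. The label $0$ ends the run.
\item After a label in $\Lambda$, the run chooses a mode. It reads a \emph{block} of digits in that mode, up to and including the first digit not divisible by $3$. Modulo $3$, this \emph{closing digit} must be $1$ in the coarse and fine modes, and $2$ in the mixed mode.
\item Suppose that the run ends and has never used the mixed mode. Let $\ell$ be its word of nonzero labels and $U$ the set of indices of the blocks that it read finely. The final gap must be positive if $(\ell,U)\in R_+$, and negative if $(\ell,U)\in R_-$.
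\end{itemize}
The run \emph{fails} if some step has no digit or one of these requirements is violated. The modes are its only choices. We call $x$ a \emph{witness} if every run from $x$ ends without failing.

\begin{lemma}
\label{lem:reader}
The reader has the following properties:
\begin{enumerate}
\item[P1] if there is a witness, then the template has a solution;
\item[P2] if the template has a solution, then some nonempty open interval $I\subseteq[-\frac12,\frac12]$ consists of witnesses.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of P1]
Fix a witness, so that none of the runs below fails. Call the run that reads every block coarsely the \emph{reference run}. Let its gaps be $x_0,\dots,x_N$, let $\ell\in\Lambda^T$ be its word of nonzero labels, and let its $i$th block close at time $k_i<N$. For $U\subseteq\{1,\dots,T\}$, let $\varphi_U$ (resp.\ $\psi_U$) be the run that uses the fine (resp.\ mixed) mode for the blocks in $U$ and the coarse mode for all others.

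\emph{Step 1: the three readings of a block close together.}
The reference run, $\varphi_{\{i\}}$ and $\psi_{\{i\}}$ enter block $i$ with the same gap. Suppose that before some step of this block their gaps $x,y,z$ satisfy
\begin{equation}
\label{eq:mix}
z=\kappa y+(1-\kappa)x.
\end{equation}
Let the first two runs read $j$ and $b$, with new gaps $x'$ and $y'$. Then
\[
\beta z-\kappa(b+10j)=\kappa y'+(1-\kappa)x',
\]
whose absolute value is less than $\kappa(1/4+40/h)<\kappa/2$. The digit read by $\psi_{\{i\}}$ therefore differs from $b+10j$ by less than $3/4$. So it equals $b+10j$, and \eqref{eq:mix} is preserved. If exactly one of $j,b$ were a closing digit, then $b+10j\equiv1\pmod3$ and $\psi_{\{i\}}$ would fail. Hence all three runs close the block at time $k_i$. Define $\delta_i$ so that the gap of $\varphi_{\{i\}}$ at that time is $x_{k_i}+\beta^{k_i-N}\delta_i$. By \eqref{eq:mix}, the gap of $\psi_{\{i\}}$ is then $x_{k_i}+\kappa\beta^{k_i-N}\delta_i$.

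\emph{Step 2: offsets cannot change a coarse digit.}
Suppose that coarse steps succeed from three gaps $x$, $x+e$ and $x+\kappa e$ in $(-4,4)$, and read $j,j',j''$ respectively. Subtracting the new gaps gives
\[
|\beta e-h(j'-j)|<8,\qquad|\beta(1-\kappa)e-h(j'-j'')|<8.
\]
Since $|e|<8$, \eqref{eq:par} gives $|\beta(1-\kappa)e|<80\beta/h\le0.8h$, so $j'=j''$. The second inequality now gives $|\beta e|<8/(1-\kappa)=0.8h+8$, and the first gives $j=j'$.

\emph{Step 3: offsets add up.}
Put $e^U_k=\beta^{k-N}\sum_{i\in U}\delta_i$. We show by induction on $|U|$ that $\varphi_U$ and $\psi_U$ have the same labels and block boundaries as the reference run, and that from the close of the last block in $U$ onward their gaps are $x_k+e^U_k$ and $x_k+\kappa e^U_k$. This is trivial for $U=\emptyset$.

Let $i=\max U$ and $U'=U\setminus\{i\}$. The final gaps of $\varphi_{U'}$ and of the reference run lie in $(-4,4)$. Hence $|e^{U'}_N|<8$, and $|e^{U'}_k|<8/\beta$ for all $k<N$. On entering block $i$, the run $\varphi_U$ is offset from $\varphi_{\{i\}}$ by $e^{U'}$. While this offset persists, the digits that the two runs read in the block differ by less than $1/2+8/\beta<1$. So the digits are equal, and the offset persists up to time $k_i$. The same argument applies to $\psi_U$ and $\psi_{\{i\}}$, with offset $\kappa e^{U'}$. By Step 1, the claimed formulas hold at time $k_i$. All later steps are coarse, so Step 2 carries the formulas to time $N$ and shows that all later digits agree with those of the reference run.

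Thus $\varphi_U$ ends with gap $x_N+\sum_{i\in U}\delta_i$ for every $U$. As no $\varphi_U$ fails, $\ell$, $Z=x_N$ and the $\delta_i$ form a solution.
\end{proof}

\begin{proof}[Proof of P2]
Take a solution and scale it so that $|Z|+\sum_i|\delta_i|<1/32$. It remains a solution with this property when each $\delta_i$ varies in a small open interval.

We first choose the digits. The labels are $\ell_1,\dots,\ell_T,0$. A block is specified by integers $n_1,\dots,n_s$ of absolute value at most $\beta$. For each such integer $n$, let $j$ be $3$ times an integer nearest to $n/h$, and let $b=hj-3n$. The block consists of these pairs $(j,b)$ followed by the pair $(1,h)$. Its coarse, fine and mixed digits will be $j$, $b$ and $b+10j$. They have the required residues modulo $3$, and they satisfy $|b|\le2h$ and $|hj|\le3\beta+2h$.

Starting from a common gap, subtracting the fine digits of a block instead of its coarse digits increases the gap at the close of the block by $3\beta\sum_{a=1}^sn_a\beta^{s-a}$. The number $N-k_i$ of steps after block $i$ depends only on later blocks. So we can choose the blocks from last to first, using Lemma~\ref{lem:dense}, such that for block $i$ this increase is $\beta^{k_i-N}\delta_i$ with $\delta_i$ in its allowed interval.

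Let $j_1,\dots,j_N$ be all the coarse digits, including the labels. Define $x_N=Z$ and $x_{k-1}=(x_k+hj_k)/\beta$. By backward induction and \eqref{eq:par}, $|x_k|\le7/2$ for all $k$. Just before a label, $|x_k|\le(4+h|\Lambda|)/\beta<1/32$. Within block $i$, let $y_k$ start at the same value as $x_k$ and follow $y_k=\beta y_{k-1}-b_k$, where $b_k$ is the fine digit at time $k$. Then $|y_{k_i}|\le|x_{k_i}|+|\delta_i|\le1/16$, and backward induction gives $|y_k|\le1/16$ throughout the block.

Now start from $x_0$, choose any modes, and subtract the intended digits. According to the current mode, the gap at time $k$ is $x_k$, $y_k$ or $\kappa y_k+(1-\kappa)x_k$, plus an offset from earlier blocks of absolute value below $1/32$. These three quantities are below $4$, $1/4$ and $\kappa/4$ in absolute value, respectively. Hence the run does read the intended digits. If it never uses the mixed mode, its final gap is $Z+\sum_{i\in U}\delta_i$, which has the required sign. So $x_0$ is a witness, and $|x_0|<1/32$. Only finitely many strict inequalities are involved, so all points near $x_0$ are witnesses too.
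\end{proof}

\paragraph{The Game}
We next embed the reader in a game between the agent and an adversary. A position consists of a control state, from a finite set, and a gap $x$. The agent picks one of finitely many actions. Each action has a \emph{guard}, which is a compact interval with rational endpoints, and a finite set of \emph{outcomes} $(c,s)$ with $c$ rational. The adversary picks an outcome, and the next position is $(s,\beta x-c)$. The agent commits a \emph{foul} if $x$ lies outside the guard. The \emph{size} of the foul is the distance from $x$ to the guard.

There is one control state $\Load$. It has an action for each integer $n$ with $|n|\le4\beta^2+1$. The guard is $\{x:|\beta x-n|\le1/2\}$, and the outcomes are $(n+i,\Load)$ and $(n+i,\Start)$ for the integers $i$ with $|i|\le3$.

The other control states are those of the reader, with initial state $\Start$. They record the kind of the next step, whether the mixed mode has been used, and the states of deterministic automata for $R_+$ and $R_-$. Their actions are as follows.
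\begin{itemize}
\item For each permitted digit that is read from some $x\in[-4,4]$, there is an action whose guard is the closure of the set of these $x$. Its only outcome performs the step. For a label in $\Lambda$ there are three such actions, one for each choice of the next mode.
\item The gaps in $[-4,4]$ from which no permitted digit is read form a finite union of compact intervals. Each of them is the guard of an action with the single outcome $(0,\Load)$.
\item After the label $0$, all actions have the single outcome $(0,\Load)$. There is one with guard $[-4,0]$ if the final gap is required to be positive, and one with guard $[0,4]$ if it is required to be negative. A dummy action with guard $\{5\}$ is always present.
\end{itemize}

\begin{lemma}
\label{lem:game}
If the template has no solution, the agent can avoid fouls forever from every position $(\Load,x)$ with $|x|\le4\beta$. If it has a solution, there are $N_0$ and $\eta>0$ such that, from every position $(\Load,x)$ with $x\in\R$, the adversary can force a foul of size greater than $\eta$ within $N_0$ steps.
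\end{lemma}

\begin{proof}
Suppose that there is no solution. At $\Load$ the agent picks an integer nearest to $\beta x$, and the next gap lies in $[-7/2,7/2]$. At $\Start$ the gap is not a witness, by Lemma~\ref{lem:reader}, so the agent can follow a run that fails or never ends. If the run fails, the agent returns to $\Load$ without a foul and with a gap in $[-4\beta,4\beta]$.

Suppose that there is a solution, and let $I$ be as in Lemma~\ref{lem:reader}. From $(\Start,x)$ with $x\in I$, an agent who commits no foul must follow a run from $x$. This run ends without failing, and then every action is a foul. So it suffices for the adversary to reach such a position.

By Lemma~\ref{lem:dense}, some finite subset of $P_\beta\cap[-1,1]$ meets every translate of $I$ contained in $[-1,1]$. Padding with zeros, write all its elements with the same number $k\ge1$ of coefficients. Given $x$, put $w_0=x$, and let $w_i$ be $\beta w_{i-1}$ minus a nearest integer. Choose $z$ in the finite set with $w_k+z\in I$. Horner's rule gives $z_0=0$, $z_i=\beta z_{i-1}+n_i$ and $z_k=z$, with integers $|n_i|\le\beta$. By backward induction, $|z_i|\le2$. Hence the gaps $w_i+z_i$ are reached from $x$ by subtracting integers, and they lie in $[-5/2,5/2]$ for $i\ge1$. Each of these integers is within $3$ of any $n$ that the agent can pick without a foul. The adversary can therefore follow these gaps and move to $\Start$ at step $k$.

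It remains to make the bounds uniform. For $n\ge1$, let $A_n$ be the set of $x$ such that, from $(\Load,x)$, the agent can play $n$ steps with no foul of size greater than $1/n$. These sets are compact and decreasing. Suppose that $x$ lies in all of them. For each fixed number of steps there are only finitely many strategies, so one of them commits no foul at all. By K\"onig's lemma the agent can then avoid fouls forever, which we have just excluded. Hence some $A_{N_0}$ is empty. Since games of finite length are determined, the claim holds with $\eta=1/N_0$.
\end{proof}

\paragraph{The MDP}
An MDP cannot inspect the gap, so we enforce the guards by random \emph{audits}. To each action with guard $[\alpha,\alpha']$, add the two outcomes $(\beta\alpha,\Up)$ and $(\beta\alpha',\Down)$. The new state $\Up$ has an unguarded action for each integer $0\le n\le\lceil8\beta^2\rceil$, with outcomes $(n,\Up)$ and $(n,\Load)$. The state $\Down$ is symmetric, with $-n$ in place of $n$. Outcomes are now drawn uniformly at random, and the initial state is $\Load$.

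The MDP $\M$ implements one such step by $m$ transitions. The first chooses the action and draws the outcome $(c,s)$. The first $m-1$ rewards are $0$ and the last is $c/d$. The gap of $0$ thus changes from $x$ to $\beta x-c$, as in the game.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that the template has no solution. The agent avoids fouls as in Lemma~\ref{lem:game}. Guards have length at most $8$, so an audit enters $\Up$ with gap $\beta(x-\alpha)\in[0,8\beta]$. At $\Up$ with gap $y$, the agent picks $n=\lfloor\beta y\rfloor$, which leaves a gap in $[0,1)$. It treats $\Down$ symmetrically, and starts afresh on returning to $\Load$. The gap is bounded on every play, so case (i) holds.

Suppose that the template has a solution, and fix any policy and any history that ends in a control state. Let $p_0>0$ be the least probability of an outcome. With probability at least $p_0^2$, the play visits $\Load$ within two steps. With probability at least $p_0^{N_0}$, chance then follows the adversary's strategy up to a foul of size greater than $\eta$, and audits the violated end of the guard. The play is now at $\Up$ with a gap below $-\eta$, or at $\Down$ with a gap above $\eta$. Each further step in that state multiplies the absolute value of the gap by at least $\beta$. Fix $N_1$ with $\beta^{N_1}\eta>D$. With probability at least $p_0^{N_1}$ the play stays for $N_1$ steps, and the gap ceases to be active.

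So from every such history, the gap ceases to be active within $2+N_0+N_1$ steps with probability at least $p_0^{2+N_0+N_1}$. It follows that this happens almost surely, which is case (ii).

The MDP is computable from the template, and clearing the denominators of its rewards preserves the event $\DS_d=0$. Lemma~\ref{lem:template} completes the proof.
\end{proof}

\section{Application: Classifying the Approximable Utilities}
\label{sec:class}

In this section we establish Table~\ref{tab:main}. Theorem~\ref{thm:gap} and Proposition~\ref{prop:pfa} give the lower bounds, and a truncated categorizer automaton gives the matching algorithms.

\subsection{Preliminaries}

\paragraph{POMDPs}
A POMDP is an MDP in which every state has an \emph{observation}. States with the same observation have the same enabled actions, and policies depend only on the observations and actions so far. Rewards are \emph{visible} if $r(s,a)$ is determined by $a$ and the observation of $s$. This covers rewards that are revealed on receipt, since they can be multiplied by $d$ and paid one step later. By \emph{hidden rewards} we mean that no such assumption is made. An MDP is a POMDP with visible rewards in which the observation is the state. A \emph{belief} is a distribution on states that share an observation.

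\begin{proposition}[\citealp{CSZ}]
\label{prop:csz}
In a finite POMDP whose states carry real weights, for every $\varepsilon>0$ some deterministic finite-memory policy is $\varepsilon$-optimal for the expected limit inferior of the average weight.
\end{proposition}

\paragraph{Utilities}
A \emph{utility} is a function $u:\R\to\R$ with finitely many rational \emph{breakpoints} that is $L$-Lipschitz on each open interval into which they divide $\R$. We assume that $u$ can be computed to any precision at rational arguments. The one-sided limits of $u$ exist everywhere, and $u(t)=\bar u(t)$ when $t$ is not a breakpoint. For a bounded measurable function $f$ of the reward word, let $V(f)=\sup_\theta\mathbb E^\theta_\M[f]$. We write $V^*_u(\M)=V(u\circ\DS_d)$.

\subsection{Problem Statement and Overview}

The pair $(d,u)$ is \emph{approximable} on a class of models if some algorithm, given $\M$ in the class and a rational $\varepsilon>0$, outputs a rational within $\varepsilon$ of $V^*_u(\M)$. We allow rational rewards because $u$ is fixed. When the utility is part of the input, as in \citet{Categorizer}, one can rescale it and use integer rewards.

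\begin{theorem}[Classification]
\label{thm:class}
Let $d>1$ be rational and let $u$ be a utility. On each of the three classes of Table~\ref{tab:main}, the pair $(d,u)$ is approximable if and only if the corresponding condition holds at every breakpoint of $u$. In that case an $\varepsilon$-optimal finite-memory policy is also computable.
\end{theorem}

\begin{theorem}[Irrational thresholds]
\label{thm:irr}
Let $d>1$ be rational, let $\M$ be a POMDP, and suppose that $d$ is an integer or that rewards are visible. For every irrational $t$,
\[
\sup_\theta\Pr\nolimits^\theta_\M[\DS_d\ge t]=\sup_\theta\Pr\nolimits^\theta_\M[\DS_d>t].
\]
If $t$ is computable, this value can be approximated to any precision from $\M$.
\end{theorem}

Together, the theorems show that for integer $d$ and computable $t$, the optimal probability of $\DS_d>t$ is approximable on POMDPs exactly when $t$ is irrational.

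\paragraph{High-Level Idea}
The optimal probability of reaching a threshold is monotone in the threshold, so it has few large jumps. By the optimality equation, a jump at one gap forces an equally large jump at a successor gap. Jumps therefore occur only at gaps that lead to a repetition. This proves Theorem~\ref{thm:irr}. It also shows that an automaton may stop tracking a gap some time after its denominator starts to grow, at a small cost in value. Finite-memory policies on the product with this automaton give lower estimates. Upper estimates come from solving the product in an MDP, and from finite horizons in a POMDP. We improve both until they nearly meet.

\subsection{Proof of Theorem~\ref{thm:irr}}

By scaling, assume that the rewards are integers. For a belief $b$, let $W_b(x)$ be the supremum over policies of the probability that $\DS_d\ge x$ when the initial state is drawn from $b$. Part P1 below is a counterpart, for optimal values, of a theorem of \citet{StochTDS} on the atoms of the payoff in a Markov chain.

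\begin{lemma}
\label{lem:jumps}
Suppose that some $W_b$ is discontinuous at $x$. Then:
\begin{enumerate}
\item[P1] if rewards are visible, some word of integer rewards takes the gap $x$ through the same value twice;
\item[P2] if $d$ is an integer, then $x$ is rational.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a family of nonincreasing functions from an open interval to $[0,1]$ that is totally bounded in the supremum norm. Let $J(y)$ be the supremum of their jumps at $y$. For every $\varepsilon>0$, the set $\{y:J(y)\ge\varepsilon\}$ is finite. Indeed, choose finitely many members such that every member is within $\varepsilon/8$ of one of them. If $J(y)\ge\varepsilon$, one of the chosen functions jumps by at least $\varepsilon/2$ at $y$, and each of them has at most $2/\varepsilon$ such jumps.

For P1, the family of all $W_b$ is totally bounded, because $|W_b(y)-W_{b'}(y)|\le\|b-b'\|_1$. Conditioning on the first action $a$ and the next observation $o$ gives
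\[
W_b(y)=\max_a\sum_o\Pr[o\mid b,a]\;W_{b_{a,o}}\bigl(d(y-r(b,a))\bigr),
\]
where $b_{a,o}$ is the updated belief and $r(b,a)$ is the common reward on the support of $b$. The jump of a maximum or of an average is at most the largest jump of its terms. Hence $J(y)\le\max_rJ(d(y-r))$, where $r$ ranges over the rewards. Starting from $x$, we obtain an infinite sequence of gaps in the finite set $\{y:J(y)\ge J(x)\}$.

For P2, let $b$ range over finitely supported distributions on pairs $(s,j)$, with $j\in\Z$, whose states share an observation. Put
\[
W_b(y)=\sup_\theta\sum_{s,j}b(s,j)\Pr\nolimits^\theta_s[\DS_d\ge y+j],
\]
where $\Pr^\theta_s$ refers to the initial state $s$. Define $J$ for this larger family. Shifting all $j$ shows that $J(y+1)=J(y)$. Under an action $a$, update $j$ to the integer $d(j-r(s,a))$. Conditioning as before gives
\[
W_b(y)=\max_a\sum_o\Pr[o\mid b,a]\,W_{b_{a,o}}(dy),
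\]
so $J(y)\le J(dy)$. On the interval $(-1,2)$, the function $W_b$ is unchanged if each $j$ is clipped to $[-\lceil D\rceil-2,\lceil D\rceil+2]$. The family is therefore totally bounded on this interval. Since $J(d^kx)\ge J(x)>0$ for all $k$, the numbers $d^kx$ have only finitely many fractional parts. Thus $x$ is rational.
\end{proof}

A repetition as in P1 makes $(d^k-d^{k'})x$ rational for some $k\ne k'$, so again $x$ is rational. Under the hypotheses of Theorem~\ref{thm:irr}, the function $W$ of the initial state is therefore continuous at $t$. The optimal probability of $\DS_d>t$ lies between $W(t^+)$ and $W(t)$, which proves the equality.

For the algorithm, let $S_H$ be the discounted sum of the first $H$ rewards and put $\rho=Dd^{-H}$. A rational can be compared effectively with a computable irrational. So we can compute the optimal probabilities of the finite-horizon events $S_H\ge t+\rho$ and $S_H\ge t-\rho$. They lie in $[W(t+2\rho),W(t)]$ and $[W(t),W(t-2\rho)]$, respectively. We increase $H$ until they are close enough. This proves Theorem~\ref{thm:irr}.

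\subsection{Proof of Theorem~\ref{thm:class}}

We first give the algorithms and then the lower bounds. In the bottom right entry, $u$ is $L$-Lipschitz on all of $\R$. Cutting off the payoff after $H$ steps then changes the utility by at most $LDd^{-H}$, and it suffices to solve a finite-horizon problem. From now on, suppose that the condition of one of the other five entries holds.

\paragraph{Piecewise-Constant Approximation}
As in \citet{Categorizer}, we replace $u$ by a step function $u'$, but we must preserve the condition. Add a fine rational grid to the breakpoints. On each resulting open interval, let $u'$ be a rational constant, chosen within $\varepsilon$ of $u$ if the interval meets $[-D-1,D+1]$. At a breakpoint or grid point $t$, let $v$ be a rational within $\varepsilon$ of $u(t)$, and let $\bar v$ be the larger of the two adjacent constants. Set $u'(t)$ to $\min\{v,\bar v\}$, $\max\{v,\bar v\}$ or $\bar v$ when the condition is $\le$, $\ge$ or $=$, respectively, and to $v$ when there is no condition. Then $u'$ satisfies the same condition, and $|u-u'|\le\varepsilon$ on $[-D,D]$.

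We may thus assume that $u$ is a step function with rational values. After scaling, the rewards and the breakpoints are integers. Write $d=p/q$ in lowest terms and $f=u\circ\DS_d$.

\paragraph{Truncated Categorizer}
Fix $K\ge1$ with $d^K>2D$. At time $k$, the gaps of distinct breakpoints differ by at least $d^k$. So from time $K$ on, at most one breakpoint has an active gap. Let $\tau$ be the first time $k\ge K$ at which an active gap is not an integer, with $\tau=\infty$ if there is none. The active gap at time $\tau$ lies in the finite set
\[
X=(q^{-K}\Z\setminus\Z)\cap[-D,D].
\]

For $H\ge1$, the automaton $\mathcal A_H$ stores the first $K$ rewards. After that it stores the breakpoint with an active gap and that gap, or, if there is none, the open interval that contains the payoff. At time $\tau$ it starts a counter. If the gap of the breakpoint $t$ is still active at time $\tau+H$, it \emph{gives up at $t$} and enters a sink. The automaton is finite, as all stored gaps lie in $q^{-K-H}\Z\cap[-D,D]$.

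Let $f_H^-$ and $f_H^+$ equal $f$ on words on which $\mathcal A_H$ never gives up. If it gives up at $t$, put $f_H^-=\min u$ and $f_H^+=\bar u(t)$. For integer $d$ it never gives up. For non-integer $d$ we have $u(t)\le\bar u(t)$, and on giving up at $t$ the true utility is one of $u(t^-),u(t),u(t^+)$. In both cases,
\[
f_H^-\le f\le f_H^+.
\]
Each $f_H^\pm$ is a long-run average of weights on the states of $\mathcal A_H$. Give the weight $u(t)$ to states that track the gap of $t$, the value of $u$ to states that record an open interval, and the above values to the sinks. Along every word the weight is eventually constant and equal to $f_H^\pm$.

\begin{lemma}
\label{lem:trunc}
$V(f_H^+)-V(f_H^-)$ tends to $0$ as $H\to\infty$.
\end{lemma}

\begin{proof}
For integer $d$ the difference is $0$. Otherwise rewards are visible. Every $x\in X$ has negative valuation at some prime dividing $q$, and each later step lowers this valuation, as in \citet{TDS}. So no sequence of gaps from $x$ repeats, and every $W_b$ is continuous at $x$ by Lemma~\ref{lem:jumps}. Put $\rho=2Dd^{-H}$ and
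\[
\omega_H=\max_{x\in X}\sup_b\bigl(W_b(x-\rho)-W_b(x+2\rho)\bigr).
\]
Since the $W_b$ form a totally bounded family, $\omega_H\to0$. The same holds for the POMDP with negated rewards. We replace $\omega_H$ by the larger of the two quantities.

As rewards are visible, the agent knows when time $\tau$ occurs. Condition on its observations and actions up to that time. They determine the belief $b$, the breakpoint $t$ and its gap $x\in X$. Suppose that $\Delta=u(t^+)-u(t^-)\ge0$; the other case follows by negating rewards and breakpoints. Let $C=\max u-\min u$, and let $Y$ be the discounted sum of the remaining rewards. The automaton can give up only if $|Y-x|\le\rho$. Hence
\begin{align*}
f_H^+&\le u(t^-)+\Delta\,\one[Y\ge x-\rho],\\
f_H^-&\ge u(t^-)+\Delta\,\one[Y\ge x+2\rho]-C\,\one[x-\rho\le Y<x+2\rho].
\end{align*}
Under every continuation, the expectation of $f_H^+$ is at most $u(t^-)+\Delta W_b(x-\rho)$. Choose a continuation with
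\[
\Pr[Y\ge x+2\rho]\ge W_b(x+2\rho)-\rho\ge W_b(x-\rho)-\omega_H-\rho.
\]
It also satisfies $\Pr[Y\ge x-\rho]\le W_b(x-\rho)$, so $\Pr[x-\rho\le Y<x+2\rho]\le\omega_H+\rho$. Under this continuation, the expectation of $f_H^-$ is at least $u(t^-)+\Delta W_b(x-\rho)-2C(\omega_H+\rho)$.

Given any policy, follow it until time $\tau$ and then switch to this continuation. Since $f_H^+=f_H^-$ when $\tau=\infty$, we get $V(f_H^+)-V(f_H^-)\le2C(\omega_H+\rho)$.
\end{proof}

\paragraph{The Algorithm}
For lower estimates, enumerate all $H$ and all deterministic finite-memory policies $\theta$. Compute $\mathbb E^\theta_\M[f_H^-]$, which is a long-run average in a finite Markov chain and is at most $\mathbb E^\theta_\M[f]$. Apply Proposition~\ref{prop:csz} to the product of $\M$ and $\mathcal A_H$, with the observations of $\M$. It shows that the supremum of the estimates for a fixed $H$ is $V(f_H^-)$. By Lemma~\ref{lem:trunc}, their overall supremum is $V(f)$.

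For upper estimates in an MDP, compute $V(f_H^+)$ as an optimal long-run average in the finite product MDP~\citep{Puterman94}. These values are at least $V(f)$ and tend to it, by Lemma~\ref{lem:trunc}.

In the remaining entries $u\ge\bar u$, that is, $u$ is upper semicontinuous. Let $g_H$ be the maximum of $u$ on $[S_H-Dd^{-H},S_H+Dd^{-H}]$. These intervals are nested and shrink to the payoff, so $g_H$ decreases pointwise to $f$. The finite-horizon values $V(g_H)$ are computable, and they decrease to some $v\ge V(f)$. Policies form a compact product of simplices, on which $\mathbb E^\theta_\M[g_H]$ is continuous. The sets $\{\theta:\mathbb E^\theta_\M[g_H]\ge v\}$ are nonempty, closed and nested, so some $\theta$ lies in all of them. By bounded convergence $\mathbb E^\theta_\M[f]\ge v$, and hence $v=V(f)$.

In each case we stop when a lower estimate is within $\varepsilon$ of an upper estimate. We output the lower estimate and its policy, which is $\varepsilon$-optimal.

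\paragraph{Lower Bounds}
Fix a breakpoint $t$. Choose a rational $\eta>0$ such that $t$ is the only breakpoint in $[t-\eta,t+\eta]$. In each reduction below, a new initial state with one action pays the reward $t$, and all later rewards are scaled so that the payoff lies in $[t-\eta,t+\eta]$. Each reduction separates two ranges of values by a positive constant once $\eta$ is small enough. The choice of $\eta$ depends only on $u$.

\emph{(a) $u(t)>\bar u(t)$, non-integer $d$, MDPs.}
Continue with an MDP from Theorem~\ref{thm:gap}. The optimal value is at least $u(t)$ in case (i), and at most $\bar u(t)+L\eta$ in case (ii).

\emph{(b) $u(t)<\bar u(t)$, any $d$, visible rewards.}
Continue with a probabilistic automaton. Its states share one observation, its letters are the actions, and its rewards are $0$. An additional action stops the simulation. From a rejecting state it leads to a sink with reward $0$. From an accepting state it leads first to a state that pays one small reward, and then to the sink. Both new states are observable. The small reward is positive if $\bar u(t)=u(t^+)$ and negative otherwise. Let $\nu$ be the supremum of the acceptance probabilities of finite words. The optimal value is within $L\eta$ of $u(t)+\nu(\bar u(t)-u(t))$. An approximation algorithm would contradict Proposition~\ref{prop:pfa}.

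\emph{(c) $u(t)>(u(t^-)+u(t^+))/2$, non-integer $d$, hidden rewards.}
Continue, with probability $1/2$ each, with an MDP from Theorem~\ref{thm:gap} or with a copy in which all rewards are negated. The observation reveals the state but not the copy. Under every policy the payoff has the form $t+\sigma Y$, where $Y$ is the scaled payoff of the original MDP and $\sigma$ is a uniform sign independent of $Y$. In case (i), the optimal value is at least $u(t)$. In case (ii), $Y\ne0$ almost surely, so the optimal value is at most $(u(t^-)+u(t^+))/2+L\eta$.

Each class of models contains those above it in Table~\ref{tab:main}. So (a) and (b) prove necessity in every entry except the bottom right. For that entry, let $u$ be discontinuous at $t$. If $u(t)<\bar u(t)$, then (b) applies. Otherwise $u(t)$ is at least both one-sided limits and exceeds one of them, so (c) applies. This proves Theorem~\ref{thm:class}.

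\section{Conclusion}

We classified the computable piecewise-Lipschitz utilities with rational breakpoints whose optimal expected value can be approximated, for every rational discount factor and under three kinds of observation. The restriction to integer discount factors in the algorithms of \citet{Categorizer} is necessary for the full class of utilities that they treat. In MDPs, approximation survives without it exactly when the utility never exceeds both of its one-sided limits. With hidden rewards, it survives only for continuous utilities.

Several questions remain. We have not bounded the running time of our algorithms. Theorem~\ref{thm:irr} does not cover hidden rewards with a non-integer discount factor, where the hidden offsets between gaps no longer lie in a lattice. Finally, our reduction needs chance to propose a number and the agent to dispute it, so it leaves the target discounted-sum problem open.

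\appendix
\section{Supplementary Material}

\subsection{Templates}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
By Proposition~\ref{prop:pfa}, it is undecidable whether a probabilistic automaton accepts some word with probability greater than $1/2$. Let $k$ be a common denominator of its transition probabilities. Replace each state by $k$ copies. Replace a transition of probability $a/k$ from $s$ to $s'$ by edges from every copy of $s$ to the first $a$ copies of $s'$. This gives a nondeterministic automaton with state set $Q$. Let $\iota$ be one copy of the initial state, and let $F$ consist of the copies of accepting states.

For a word $\sigma_1\cdots\sigma_n$, let $N_{i,s}$ be the number of runs on $\sigma_1\cdots\sigma_i$ from $\iota$ to $s$. The word is accepted with probability greater than $1/2$ iff
\begin{equation}
\label{eq:count}
\sum_{s\in F}N_{n,s}>\sum_{s\notin F}N_{n,s}.
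\end{equation}
Consider the following strict homogeneous system in variables $X_{i,s}$ and $Y_{i,s}$, for $0\le i\le n$ and $s\in Q$. In the second line, $s'$ ranges over the $\sigma_i$-predecessors of $s$.
\begin{gather*}
X_{0,\iota}<Y_{0,\iota},\qquad X_{0,s}<0\quad(s\ne\iota),\qquad Y_{0,s}>0\quad(s\in Q),\\
X_{i,s}<\sum_{s'}X_{i-1,s'},\qquad Y_{i,s}>\sum_{s'}Y_{i-1,s'}\qquad(1\le i\le n,\ s\in Q),\\
\sum_{s\in F}X_{n,s}>\sum_{s\notin F}Y_{n,s}.
\end{gather*}
Given a solution, put $c=Y_{0,\iota}>0$. Induction on $i$ gives $X_{i,s}\le cN_{i,s}\le Y_{i,s}$, so \eqref{eq:count} holds. Conversely, if \eqref{eq:count} holds, then
\[
X_{i,s}=N_{i,s}-\eta(|Q|+1)^i,\qquad Y_{i,s}=N_{i,s}+\eta(|Q|+1)^i
\]
is a solution for small $\eta>0$.

Take $(-1)^iX_{i,s}$ and $(-1)^{i+1}Y_{i,s}$ as new variables. Each inequality then says that a sum $S$ of distinct variables is positive, or that it is negative. Add variables $Z,\delta_1,\delta_2$ with the constraints $Z+\delta_1>0$ and $Z+\delta_2<0$. Replace each $S<0$ by $Z+\delta_1+S<0$, and each $S>0$ by $Z+\delta_2+S>0$. The new system implies the old one. Conversely, a solution of the old system extends by taking $Z=0$ and $\delta_1=-\delta_2$ small and positive.

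List the variables other than $Z$ as $\delta_1,\delta_2$, followed by the layers $i=0,\dots,n$, each with $2|Q|$ variables in a fixed order. Label these positions by
\[
\ell=\#^{\,2+2|Q|}\,\sigma_1^{2|Q|}\cdots\sigma_n^{2|Q|},
\]
where $\#$ is a new letter. Each inequality marks one of the first two positions, and positions in at most two consecutive layers. The marked pattern and the required sign depend only on the kind of inequality, the state $s$, the letter $\sigma_i$ and the parity of $i$. So the marked words for positive sums and for negative sums form regular languages $R_+$ and $R_-$, which can be constructed effectively. Finally, add $(\ell,\emptyset)$ to both languages whenever $\ell$ is not of the displayed form, so that such a word admits no solution. The resulting template has a solution iff some word satisfies \eqref{eq:count}.
\end{proof}

\subsection{Density}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
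We give the classical pigeonhole argument. Let $M=\lfloor\beta\rfloor$. If a nonzero integer polynomial vanishes at $\beta$, then its lowest nonzero coefficient is divisible by the numerator of $\beta$, which exceeds $M$. Hence the $(M+1)^k$ sums $\sum_{i<k}n_i\beta^i$ with $n_i\in\{0,\dots,M\}$ are distinct. They lie in an interval of length $M\beta^k/(\beta-1)$, and $M+1>\beta$. Taking differences shows that $P_\beta$ contains arbitrarily small positive numbers.

Let $y\in\R$, and let $z\in P_\beta\setminus\{y\}$ use only powers below $\beta^k$. Choose $\zeta\in P_\beta$ with $0<\beta^k\zeta\le|y-z|$, and then $i\ge k$ with $|y-z|/\beta<\beta^i\zeta\le|y-z|$. Both $z+\beta^i\zeta$ and $z-\beta^i\zeta$ lie in $P_\beta$. One of them is within $(1-1/\beta)|y-z|$ of $y$. Starting from $z=0$ and repeating this step proves density.
\end{proof}

\end{document}
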